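# Strong Convergence Criteria and a Selection Principle for the Smooth Regularization of Optimal Control Problems with Singular Arcs

Claude

*Autonomous unpublished manuscript*

We study the regularization of affine optimal control problems by small auxiliary vector fields, analyzed by Silva and Trélat and applied to bilevel optimization by Bayen and Mairet. Strong convergence of the regularized optimal controls was known when the limit is bang-bang. Under a non-degeneracy condition on the auxiliary fields, we prove it, up to a subsequence, with no assumption on the structure of the limit. It holds when the multipliers are unique and normal, for almost every target at which the value function is calm, and for generic data in any open set where the value function is continuous. In the first two cases we also expand the value to first order and identify the solutions that are selected. An example shows that exceptional targets exist. We apply these results to bilevel problems whose upper-level cost depends on the control.

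**Keywords:** Optimal control, singular arcs, regularization, strong convergence, bilevel optimization.

**2020 Mathematics Subject Classification:** 49J45, 49K15, 49K40.

## 1. Introduction

Optimal control problems (OCPs) that are affine in the input arise as the lower level of identification problems, for instance in resource allocation models [12]. Their solutions combine bang and singular arcs, and they may chatter. A shooting method needs this structure in advance. One way around this is to replace the system $\dot x=f(x)+ug(x)$, $|u|\le1$, by

$$\dot x=f(x)+ug(x)+\varepsilon G(x)v,\qquad u^2+|v|^2\le 1, \tag{1}$$

where $g$ and the columns of $G$ span $\mathbb R^n$. The Pontryagin Maximum Principle (PMP) then gives the optimal control $u_\varepsilon$ as a smooth function of state and costate. The basic question is whether $u_\varepsilon$ approximates an optimal control of the original problem.

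Silva and Trélat [14] consider the minimal time problem with a unique solution having a unique, normal extremal lift. They prove that $u_\varepsilon$ converges weakly, and that it converges strongly if the limit is bang-bang. Bayen and Mairet [4] use (1) at the lower level of a bilevel problem. They obtain almost everywhere convergence on bang arcs and regard it as lost on singular arcs [4, Remark 4.6]. They also ask whether every optimal trajectory is a limit of regularized ones [4, Remark 4.4]. The restriction to bang-bang limits looks natural. Weak convergence implies strong convergence exactly at such limits, and strict minimizers of any other type are unstable in $L^1$ under linear perturbations of the cost [8].

In this work we remove that restriction. We allow several inputs, mixed endpoint constraints, a free final time and data that are merely $C^1$. Singular arcs of any order and chattering are permitted. Under a non-degeneracy hypothesis (H2), the regularized optimal controls converge strongly, up to a subsequence, in each of the following cases:

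- every solution has a unique multiplier, which is normal (Theorem 4.1);
- the target is calm and lies outside a Lebesgue null set (Theorem 4.1);
- the data belong to a residual subset of an open set on which the value function is continuous, and they may then vary with $\varepsilon$ (Theorem 4.2).

The first case contains the setting of [14]. It also contains the lower-level problem of [4] for every fixed parameter, provided the gradient of the payoff does not vanish at optimal endpoints. The other two cases assume neither uniqueness nor normality of the multipliers. In the first two cases we prove an expansion of the value which, for (1), reads

$$V_\varepsilon=V_0-\varepsilon\max_{u\text{ optimal}}\int_0^T|p(t)G(x(t))|\sqrt{1-u(t)^2}\,dt+o(\varepsilon),$$

where $p$ is the costate. Only maximizers of the integral can be limits, which answers the question of [4] negatively. Some hypothesis on the target is necessary: we give a polynomial problem with a unique solution and only normal multipliers for which strong convergence fails. Finally, for boundary trajectories of smooth mono-input systems, oscillations can only persist where the switching function and the Legendre–Clebsch coefficient both vanish (Theorem 5.1).

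Several ingredients are classical. Selection by the first-order term of a perturbation is the theme of [2, 3]. Strong convergence from strict convexity is due to Visintin [15], and the estimates of Section 3 are in the tradition of [10, 5]. When a strictly convex term is added to the cost, strong convergence of minimizers is Tikhonov's standard argument; see also [13] for logarithmic barriers. In (1), however, the cost is unchanged, and the perturbed problem is still affine in its controls. Moreover, $u_\varepsilon$ is in general infeasible for the original problem. Our method compares it with exact optimal controls for nearby targets. An oscillating control leaves less room for $v$ than its weak limit does, and a fixed point argument turns the unused room into a lower cost.

Section 2 sets up the problem, and Section 3 contains the first-order estimates. The main theorems, the bilevel application and the counterexample are in Section 4. Section 5 treats the mono-input case, and Section 6 lists some open points.

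## 2. The lower-level problem and its regularization

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norm of $L^2$ or $\mathbb R^n\times L^2$. Weak convergence ($\rightharpoonup$) and strong convergence refer to these spaces. Since controls are bounded, strong convergence then holds in every $L^q$, $q<\infty$, and almost everywhere along a subsequence. Covectors are rows, and $e_0:=(1,0)\in\mathbb R\times\mathbb R^k$.

Fix $T>0$, a compact set $\Theta\subset\mathbb R^m$, and compact convex sets $A\subset\mathbb R^n$ and $U\subset\mathbb R^d$, all non-empty. Let $r:U\to\mathbb R_+$ be continuous, strictly concave, and zero at the extreme points of $U$. Examples are $\sqrt{1-|u|^2}$ on the unit ball and $\sum_i\sqrt{1-u_i^2}$ on $[-1,1]^d$. For $\theta\in\Theta$ and $\varepsilon\in[0,1]$, consider

$$\dot x=f_\theta(x)+g_\theta(x)u+\varepsilon G_\theta(x)v,\qquad x(0)=a\in A,\quad u(t)\in U,\quad |v(t)|\le r(u(t)), \tag{2}$$

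where $g_\theta$ and $G_\theta$ are matrix-valued. Let $\Phi=(\phi,\psi):\mathbb R^{2n}\to\mathbb R\times\mathbb R^k$ be of class $C^1$, with $k\ge0$. Given a *target* $y\in\mathbb R^k$, problem $P_\varepsilon(\theta,y)$ is

$$\text{minimize }\phi(x(0),x(T))\quad\text{subject to (2) and }\psi(x(0),x(T))=y. \tag{3}$$

The following hypothesis is always in force.

**(H1)** The maps $f,g,G$ and their derivatives in $x$ are continuous in $(\theta,x)$. All solutions to (2) exist on $[0,T]$ and stay in a fixed ball.

After a cut-off away from this ball, we may suppose that $f,g,G$ have compact support. Let $\mathcal U$ be the set of measurable maps $u:[0,T]\to U$, and write $z=(a,u)\in Z:=A\times\mathcal U$. The set of pairs $(z,v)$ allowed in (2) is convex, closed and bounded, hence weakly compact. For bounded $u$ and $v$, set

$$F(\theta,z,v):=\Phi(x(0),x(T)),\quad\text{where }\dot x=f_\theta(x)+g_\theta(x)u+G_\theta(x)v,\ x(0)=a.$$

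The cost and the constraint in (3) are thus the components of $F(\theta,z,\varepsilon v)$. We denote the value of (3) by $V_\varepsilon(\theta,y)$ and put $V:=V_0$, so that $V_\varepsilon\le V$. We also set $\mathcal D:=\{V<\infty\}$, and $\mathrm{Sol}(\theta,y)\subset Z$ is the solution set of $P_0(\theta,y)$. Finally, $L_z$ and $M_z$ are the derivatives of $F$ in $z$ and in $v$ at $(\theta,z,0)$.

**Lemma 2.1.** *Let $\theta_j\to\theta$, $\varepsilon_j\to0$, $z_j\rightharpoonup z$, $\zeta_j\rightharpoonup\zeta$ and $v_j\rightharpoonup v$, all functions being uniformly bounded. Then $F(\theta_j,z_j,0)\to F(\theta,z,0)$ and*

$$F(\theta_j,z_j+\varepsilon_j\zeta_j,\varepsilon_jv_j)=F(\theta_j,z_j,0)+\varepsilon_j(L_z\zeta+M_zv)+o(\varepsilon_j). \tag{4}$$

*The corresponding trajectories converge uniformly.*

**Proof.** Fix $s\in[0,1]$. Let $x_j$ be the trajectory of $(\theta_j,z_j+s\varepsilon_j\zeta_j,s\varepsilon_jv_j)$, and let $\delta x_j$ solve the linearized equation in the direction $(\zeta_j,v_j)$. By Gronwall's lemma, both sequences are bounded and equi-Lipschitz. Their equations are affine in the weakly convergent terms. Hence every uniform cluster point solves the limit equations, whose solution is unique. This gives the convergence of the trajectories and of $F$. It also shows that the directional derivatives of $F$ at these points are bounded and tend to $L_z\zeta+M_zv$. Integration in $s$ yields (4). □

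It follows that $\mathcal D$ is compact, that $V$ is lower semicontinuous and bounded below, and that (3) has a solution when $(\theta,y)\in\mathcal D$. For $q\in Z$, put

$$\delta_q(\theta,y):=\operatorname{dist}(q,\mathrm{Sol}(\theta,y)),$$

and note that $|\delta_q-\delta_{q'}|\le\|q-q'\|$.

**Lemma 2.2.** *Let $K\subset\mathcal D$ be such that $V|_K$ is continuous.*

(i) *Let $(\theta_j,y_j)\to(\theta,y)$ in $K$ and $0\le\varepsilon_j\to0$. If $(z_j,v_j)$ solves $P_{\varepsilon_j}(\theta_j,y_j)$ and $z_j\rightharpoonup z$, then $z\in\mathrm{Sol}(\theta,y)$.*

(ii) *Every $\delta_q$ is lower semicontinuous on $K$.*

**Proof.** By Lemma 2.1, $z$ is feasible, and its cost is $\lim V_{\varepsilon_j}(\theta_j,y_j)\le V(\theta,y)$. For (ii), apply (i) with $\varepsilon_j=0$ to solutions nearest to $q$, and use the weak lower semicontinuity of the norm. □

Given $\theta$, $z=(a,u)\in Z$ and a covector $\lambda=(\lambda_0,\lambda_1)\in\mathbb R\times\mathbb R^k$, define the costate along the unperturbed trajectory $x$ by

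$$\dot p=-p\,D_x(f_\theta+g_\theta u),\qquad p(T)=-\lambda D_2\Phi(x(0),x(T)).$$

We abbreviate $p(t)g_\theta(x(t))$ and $p(t)G_\theta(x(t))$ as $pg$ and $pG$. Differentiating $p\,\delta x$ gives

$$\lambda L_z(\delta a,\delta u)=(\lambda D_1\Phi-p(0))\delta a-\int_0^Tpg\,\delta u\,dt,\qquad \lambda M_zv=-\int_0^TpG\,v\,dt. \tag{5}$$

**Definition 2.3.** A covector $\lambda\ne0$ with $\lambda_0\ge0$ is a *multiplier* of $z$ if $\lambda L_z(z'-z)\ge0$ for all $z'\in Z$. It is *normal* if $\lambda_0>0$. We set

$$S(z,\lambda):=\int_0^T|pG|\,r(u)\,dt,\qquad \nu_{z,\lambda}:=r(u)\frac{(pG)^\top}{|pG|},$$

with $\nu_{z,\lambda}:=0$ where $pG=0$. □

By (5), these are exactly the multipliers of the PMP, and $\lambda M_z\nu_{z,\lambda}=-S(z,\lambda)$. Our non-degeneracy hypothesis at a point $(\theta,y)\in\mathcal D$ is the following.

**(H2)** For every $z\in\mathrm{Sol}(\theta,y)$ and every multiplier of $z$, $u(t)$ is an extreme point of $U$ for a.e. $t$ such that $pG=0$.

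It is a consequence of the usual spanning condition in the two standard settings, as we now explain. That condition reads:

**(H3)** $U=[-1,1]$, $r(u)=\sqrt{1-u^2}$, and the matrix $(g_\theta,G_\theta)$ has rank $n$ on the closed ball of (H1).

**Remark 2.4.** (i) The lower-level problem of [4] is the case $A=\{\xi\}$, $k=0$, under (H3). Every solution has the single multiplier $\lambda_0=1$, up to a positive factor. Suppose that $\nabla\phi\neq0$ at optimal endpoints. Then $p$ never vanishes, so $pG=0$ forces $pg\ne0$ and $|u|=1$. Thus (H2) holds.

(ii) Consider the minimal time problem for (1) from $\xi$ to $y$, with $(g,G)$ of rank $n$. Rescale time to $[0,1]$, multiplying the dynamics by a constant state $\tau\in[0,\bar\tau]$, and take $\phi=\tau$, $\psi=x(1)$. If the minimal time lies in $(0,\bar\tau)$, then (5) gives $\lambda_0=\int_0^1p(f+ug)\,dt$, where $p$ is the costate of $x$. Hence $p\ne0$, the multipliers are the extremal lifts of [14], and (H2) holds as in (i). □

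The next lemma is a form of Visintin's principle [15].

**Lemma 2.5.** *Let $u_j\rightharpoonup u$ in $\mathcal U$ and let $w:[0,T]\to\mathbb R_+$ be continuous. Then $\limsup\int w\,r(u_j)\le\int w\,r(u)$. If $\int w\,r(u_j)\to\int w\,r(u)$ and $u(t)$ is extreme for a.e. $t$ with $w(t)=0$, then $u_j\to u$ strongly.*

**Proof.** Every subsequence has a further subsequence generating a Young measure $(\mu_t)$ on $U$, with barycenter $u(t)$. Along it, $\int w\,r(u_j)\to\int w(t)\int_Ur\,d\mu_t\,dt$. Jensen's inequality gives the first claim. In the equality case, $\mu_t$ is a Dirac mass for a.e. $t$. This follows from strict concavity where $w>0$, and from extremality where $w=0$. Hence $\|u_j\|\to\|u\|$. □

## 3. First-order estimates for the regularized OCP

We begin with a sequential version of the separation argument behind the PMP.

**Lemma 3.1.** *Let $R_j\subset\mathbb R^{1+k}$ and $b_j\in\mathbb R^{1+k}$ satisfy $b_j-se_0\notin R_j$ for all $s>0$. Let $\varepsilon_j>0$, and let $C\subset\mathbb R^{1+k}$ be non-empty and convex. Suppose that, for all $c_0,\dots,c_k\in C$ and large $j$, there are continuous maps $\Gamma_j$ from the simplex of weights $\mu=(\mu_0,\dots,\mu_k)$ into $R_j$ such that*

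$$\frac{\Gamma_j(\mu)-b_j}{\varepsilon_j}\to\sum_i\mu_ic_i\quad\text{uniformly in }\mu. \tag{6}$$

*Then there is $\lambda\neq0$ with $\lambda_0\ge0$ and $\lambda c\ge0$ for all $c\in C$.*

**Proof.** By convex separation, it suffices to show that $0$ is not interior to $C+\mathbb R_+e_0$. Suppose it is. Then there are $s>0$ and points $c_i=(c_i^0,q_i)\in C$ with $c_i^0\le-s$, where $q_0,\dots,q_k$ are the vertices of a simplex $Q\subset\mathbb R^k$ containing $0$ in its interior.

Identify $q\in Q$ with its barycentric coordinates, and let $\chi_j(q)$ consist of the last $k$ components of the quotient in (6). For large $j$, the map $q\mapsto q-\chi_j(q)$ sends $Q$ into $Q$. By Brouwer's theorem, $\chi_j$ has a zero. At this zero the first component of the quotient is at most $-s/2$ for large $j$. This contradicts the assumption on $R_j$. □

The next estimate says that a *strongly* convergent sequence of competitors can use all the room left by its limit. It needs no qualification condition.

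**Proposition 3.2.** *Let $\varepsilon_j\downarrow0$ and $(\theta_j,y_j)\in\mathcal D$, with $\theta_j\to\theta$. Let $z'_j\to z$ strongly in $Z$. Suppose that, for some $s_j\ge0$ and $c\in\mathbb R^{1+k}$,*

$$F(\theta_j,z'_j,0)+s_je_0=(V_{\varepsilon_j}(\theta_j,y_j),y_j)+\varepsilon_jc+o(\varepsilon_j). \tag{7}$$

*Then $z$ has a multiplier $\lambda$ such that $S(z,\lambda)\le\lambda c$.*

**Proof.** Let $R_j$ be the set of points $F(\theta_j,\tilde z,\varepsilon_j\tilde v)+se_0$ with $(\tilde z,\tilde v)$ allowed in (2) and $s\ge0$. Let $b_j:=(V_{\varepsilon_j}(\theta_j,y_j),y_j)$. By definition of the value, $b_j-se_0\notin R_j$ for $s>0$. With $z=(a,u)$, set

$$C:=\{c+L_z\zeta+M_z(r(u)\omega)\ ;\ \zeta\in\mathbb R_+(Z-z),\ \|\omega\|_{L^\infty}\le1\}.$$

Take $k+1$ points of $C$, given by pairs $(\zeta^i,\omega^i)$. Since $Z$ is convex, we can write $\zeta^i=\kappa(z^i-z)$ with $z^i\in Z$ and a common $\kappa>0$. For $\varepsilon_j\kappa\le1$, define

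$$z_{j,\mu}:=z'_j+\varepsilon_j\kappa\Big(\sum_i\mu_iz^i-z_j'\Big),\qquad v_{j,\mu}:=r(u_{j,\mu})\sum_i\mu_i\omega^i,$$

where $u_{j,\mu}$ is the control component of $z_{j,\mu}$. This pair is allowed in (2). Hence $\Gamma_j(\mu):=F(\theta_j,z_{j,\mu},\varepsilon_jv_{j,\mu})+s_je_0$ is a continuous map into $R_j$.

If $\mu^j\to\mu$, then $u_{j,\mu^j}\to u$ strongly, and therefore $v_{j,\mu^j}\to r(u)\sum_i\mu_i\omega^i$. By (4) and (7), the limit in (6) holds along every such sequence, so it is uniform.

Lemma 3.1 provides $\lambda$ with $\lambda_0\geq0$ that is non-negative on $C$. Since $\zeta$ ranges over a cone, $\lambda$ is a multiplier. Taking $\zeta=0$ and $r(u)\omega=\nu_{z,\lambda}$ gives $\lambda c\ge S(z,\lambda)$. □

For the opposite estimate, weak convergence is enough. Note first that if $(z_j,v_j)$ solves $P_{\varepsilon_j}(\theta_j,y_j)$, with $\varepsilon_j\downarrow0$, $\theta_j\to\theta$ and $(z_j,v_j)\rightharpoonup(z,v)$, then (4) gives

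$$F(\theta_j,z_j,0)=(V_{\varepsilon_j}(\theta_j,y_j),y_j)-\varepsilon_jM_zv+o(\varepsilon_j). \tag{8}$$

**Proposition 3.3.** *Fix $(\theta,y)\in\mathcal D$. Let $\varepsilon_j\downarrow0$, and let solutions $(z_j,v_j)$ to $P_{\varepsilon_j}(\theta,y)$ converge weakly to $(z,v)$. If $\gamma\in\mathbb R$ satisfies $V(\theta,y)-V_{\varepsilon_j}(\theta,y)\ge\gamma\varepsilon_j$ for all $j$, then $z$ has a multiplier such that $\lambda_0\gamma\le\int_0^TpG\,v\,dt$.*

**Proof.** Take $R_j:=F(\theta,Z,0)+\mathbb R_+e_0$, $b_j:=(V(\theta,y),y)$ and

$$C:=\{-\gamma e_0-M_zv+L_z\zeta\ ;\ \zeta\in\mathbb R_+(Z-z)\}.$$

Put $s_j:=V(\theta,y)-V_{\varepsilon_j}(\theta,y)-\gamma\varepsilon_j\ge0$. With $\kappa$ and $z^i$ as in the preceding proof, define

$$\Gamma_j(\mu):=F\Big(\theta,z_j+\varepsilon_j\kappa\Big(\sum_i\mu_iz^i-z_j\Big),0\Big)+s_je_0 .$$

Then (6) follows from (4) and (8). We conclude by Lemma 3.1 and (5). □

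These two propositions may produce different multipliers. When the multiplier is not unique, we shall use solutions for nearby targets instead. Until the end of this section, $\theta$ is fixed and omitted. Following [7], a target $y$ with $V(y)<\infty$ is *calm* if

$$\liminf_{y'\to y}\frac{V(y')-V(y)}{|y'-y|}>-\infty.$$

This holds, in particular, wherever $V$ is locally Lipschitz.

**Definition 3.4.** A target $y$ with $V(y)<\infty$ is *regular* if there is a covector $\pi\in\mathbb R^k$ with the following properties.

(i) $V(y')\ge V(y)+\pi(y'-y)+o(|y'-y|)$ as $y'\to y$.

(ii) For all $z\in\mathrm{Sol}(y)$, $\eta\in\mathbb R^k$ and $\varepsilon_j\downarrow0$, there are $y'_j=y+\varepsilon_j\eta+o(\varepsilon_j)$ and $z'_j\in\mathrm{Sol}(y'_j)$ such that $z'_j\to z$ strongly and $V(y'_j)=V(y)+\varepsilon_j\pi\eta+o(\varepsilon_j)$. □

Properties (i) and (ii) together determine $\pi$. The notion involves neither $G$ nor $r$.

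**Lemma 3.5.** *Let $k\ge1$. Lebesgue almost every calm target is regular.*

**Proof.** For $N\in\mathbb N$, the function $W_N(y):=\inf_{y'}\{V(y')+N|y-y'|\}$ is Lipschitz and satisfies $W_N\le V$. The set $K_N:=\{V=W_N\}$ is compact. Since $V$ is bounded below, every calm target belongs to some $K_N$.

By Lemma 2.2, each $\delta_q$ is Borel on $K_N$. Apply Lusin's theorem simultaneously for $q$ in a countable dense subset of $Z$. Up to a null set, $K_N$ is then a countable union of compact sets $K$ such that all these $\delta_q|_K$ are continuous. By uniform approximation, $\delta_z|_K$ is continuous for every $z\in Z$.

By the theorems of Lebesgue and Rademacher, almost every $y\in K$ is a density point of $K$ at which $W_N$ is differentiable. For such $y$, set $\pi:=DW_N(y)$. Property (i) follows from $V\ge W_N$ and $V(y)=W_N(y)$.

By density, there are $y'_j\in K$ with $y_j'=y+\varepsilon_j\eta+o(\varepsilon_j)$. Then $V(y'_j)=W_N(y'_j)$ has the required expansion. Moreover, $\delta_z(y'_j)\to\delta_z(y)=0$ for $z\in\mathrm{Sol}(y)$. This is (ii). □

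## 4. Convergence analysis and application to bilevel problems

We consider two alternative hypotheses at $(\theta,y)\in\mathcal D$.

**(A)** Every $z\in\mathrm{Sol}(\theta,y)$ has exactly one multiplier up to a positive factor, and it is normal. We call it $\lambda_z$, with $\lambda_0=1$.

**(B)** The target $y$ is regular. We then set $\lambda_z:=(1,-\pi)$ for every $z\in\mathrm{Sol}(\theta,y)$.

In case (B), $\lambda_z$ is again a multiplier. Indeed, Definition 3.4 (i) gives, for every $z'\in Z$,

$$\lambda_z\big(F(\theta,z+s(z'-z),0)-F(\theta,z,0)\big)\ge o(s)\quad\text{as }s\downarrow0.$$

In both cases we write $S(z):=S(z,\lambda_z)$. We can now state the main result.

**Theorem 4.1.** *Let $(\theta,y)\in\mathcal D$ satisfy* (H2) *and either* (A) *or* (B). *Then $S$ attains its maximum on $\mathrm{Sol}(\theta,y)$, and*

$$V_\varepsilon(\theta,y)=V(\theta,y)-\varepsilon\max_{\mathrm{Sol}(\theta,y)}S+o(\varepsilon). \tag{9}$$

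*If $\varepsilon_j\downarrow0$ and $(z_j,v_j)$ solves $P_{\varepsilon_j}(\theta,y)$, then a subsequence converges strongly to $(z,\nu_{z,\lambda_z})$, where $z$ maximizes $S$ on $\mathrm{Sol}(\theta,y)$. If the maximizer is unique, the whole sequence converges.*

**Proof.** We omit $\theta$ and set $\gamma_\varepsilon:=(V(y)-V_\varepsilon(y))/\varepsilon\ge0$.

*Step 1: $\liminf_{\varepsilon\downarrow0}\gamma_\varepsilon\ge S(z)$ for every $z\in\mathrm{Sol}(y)$.* We may suppose that the lower limit $\gamma$ is finite and that $S(z)>0$. In this step, $\varepsilon_j\downarrow0$ is any sequence with $\gamma_{\varepsilon_j}\to\gamma$.

Under (A), apply Proposition 3.2 with $y_j=y$, $z'_j=z$, $s_j=0$ and $c=\gamma e_0$. The resulting multiplier is a positive multiple of $\lambda_z$, so $S(z)\le\gamma$.

Under (B), fix $\sigma\in(0,1)$, let $\nu:=\nu_{z,\lambda_z}$, and write $-\sigma M_z\nu=(b,\eta)\in\mathbb R\times\mathbb R^k$. Applying $\lambda_z$ gives $b-\pi\eta=\sigma S(z)$. Let $z'_j$ be given by Definition 3.4 (ii) for this $\eta$. Then (7) holds with $y_j=y$, $s_j=0$ and

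$$c=(\gamma+\pi\eta,\eta)=(\gamma-\sigma S(z))e_0-\sigma M_z\nu .$$

By Proposition 3.2, (5) and $|\nu|\le r(u)$, some multiplier $\lambda$ of $z$ satisfies

$$S(z,\lambda)\le\lambda_0(\gamma-\sigma S(z))+\sigma S(z,\lambda).$$

Since $S(z)>0$, we have $r(u)>0$ on a set of positive measure. There $u(t)$ is not extreme, so (H2) gives $S(z,\lambda)>0$. Hence $\lambda_0(\gamma-\sigma S(z))>0$, and so $\gamma>\sigma S(z)$. Now let $\sigma\uparrow1$.

*Step 2: the reverse estimate.* Let $(z_j,v_j)$ be as in the statement. After extraction, $(z_j,v_j)\rightharpoonup(z,v)$, and $z\in\mathrm{Sol}(y)$ by Lemma 2.2. Let $p$ be the costate of $(z,\lambda_z)$. We claim that

$$\limsup_j\gamma_{\varepsilon_j}\le\int_0^TpG\,v\,dt. \tag{10}$$

Under (A), apply Proposition 3.3 along a subsequence, with any real $\gamma$ smaller than the left-hand side.

Under (B), (8) reads $F(z_j,0)=(V(y),y)-\varepsilon_j(\gamma_{\varepsilon_j}e_0+M_zv)+o(\varepsilon_j)$. The target reached by $z_j$ in the unperturbed system is thus $y+O(\varepsilon_j)$, and the cost of $z_j$ is at least the value of $V$ at that target. Definition 3.4 (i) gives $\lambda_z(F(z_j,0)-(V(y),y))\ge o(\varepsilon_j)$. By (5), this is (10).

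*Step 3: conclusion.* Combine the two steps with $v_j\rightharpoonup v$, $|v_j|\le r(u_j)$ and Lemma 2.5:

$$\begin{aligned}\sup_{\mathrm{Sol}(y)}S&\le\liminf_j\gamma_{\varepsilon_j}\le\limsup_j\gamma_{\varepsilon_j}\le\int pG\,v\\&\le\liminf_j\int|pG|\,r(u_j)\le\limsup_j\int|pG|\,r(u_j)\le S(z).\end{aligned}$$

All these inequalities are therefore equalities. So $z$ maximizes $S$, and $\gamma_{\varepsilon_j}\to\max S$. As the original sequence was arbitrary, (9) follows. Lemma 2.5 with $w=|pG|$, together with (H2), gives $u_j\to u$ strongly.

Finally, $|v|\le r(u)$ and $\int pG\,v=S(z)$, while $r(u)=0$ a.e. on $\{pG=0\}$. Hence $v=\nu_{z,\lambda_z}$ and $|v|=r(u)$ a.e. Thus $\limsup\|v_j\|\le\lim\|r(u_j)\|=\|v\|$, and $v_j\to v$ strongly. □

By Remark 2.4, the bang-bang assumption can thus be deleted from the $L^1$ convergence statement of [14]. In that setting, any oscillation of the optimal control seen on a singular arc for fixed $\varepsilon$ must disappear in $L^1$ as $\varepsilon\downarrow0$.

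The next theorem does not require calmness, and it lets the data move. Its category argument is that of Fort [9].

**Theorem 4.2.** *Let $O$ be a relatively open subset of $\mathcal D$ such that $V|_O$ is continuous. There is a dense $G_\delta$ subset $O'$ of $O$, independent of $G$ and $r$, with the following property. Let $(\theta,y)\in O'$ satisfy* (H2), *let $(\theta_j,y_j)\to(\theta,y)$ in $\mathcal D$, and let $\varepsilon_j\downarrow0$. If $(z_j,v_j)$ solves $P_{\varepsilon_j}(\theta_j,y_j)$, then a subsequence of $(z_j)$ converges strongly to an element of $\mathrm{Sol}(\theta,y)$.*

**Proof.** The space $O$ is locally compact, and each $\delta_q$ is lower semicontinuous on it. The continuity points of $\delta_q$ therefore form a dense $G_\delta$ set. Let $O'$ be the intersection of these sets for $q$ in a countable dense subset of $Z$. Then every $\delta_z$, $z\in Z$, is continuous at each point of $O'$.

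After extraction, $(z_j,v_j)\rightharpoonup(z,v)$, with $z\in\mathrm{Sol}(\theta,y)$ by Lemma 2.2. Let $y'_j$ consist of the last $k$ components of $F(\theta_j,z_j,0)$. The points $(\theta_j,y'_j)$ lie in $\mathcal D$ and tend to $(\theta,y)$ by (8). Hence $\delta_z(\theta_j,y'_j)\to0$, and there are $z'_j\in\mathrm{Sol}(\theta_j,y'_j)$ converging strongly to $z$.

By optimality of $z_j'$, we have $F(\theta_j,z'_j,0)+s_je_0=F(\theta_j,z_j,0)$ for some $s_j\ge0$. So (8) is (7) with $c=-M_zv$. Proposition 3.2 provides a multiplier such that

$$S(z,\lambda)\le\int pG\,v\le\liminf_j\int|pG|\,r(u_j).$$

We conclude by Lemma 2.5 and (H2). □

We turn to bilevel problems. Fix $y$, and suppose that $V(\cdot,y)$ is finite and continuous on $\Theta$, which is automatic if $k=0$. Given a continuous function $J$, times $t_i\in[0,T]$, $u_d\in L^2$ and $\beta\ge0$, define the optimistic value

$$\alpha_\varepsilon:=\inf\big\{J(x(t_1),\dots,x(t_N))+\beta\|u-u_d\|^2\ ;\ \theta\in\Theta,\ (z,v)\text{ solves }P_\varepsilon(\theta,y)\big\}. \tag{11}$$

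The problem of [4] has $\beta=0$. The case $\beta>0$ fits a measured control, and weak convergence does not suffice to treat it. By Lemma 2.2, $\alpha_0$ is attained.

**Corollary 4.3.** *Suppose that* (11) *with $\varepsilon=0$ has a solution $(\theta^*,z^*)$ such that Theorem 4.1 applies at $(\theta^*,y)$ and $z^*$ is the only maximizer of $S$ on $\mathrm{Sol}(\theta^*,y)$. Then $\alpha_\varepsilon\to\alpha_0$.*

*Moreover, let $\varepsilon_j\downarrow0$ and let $(\theta_j,z_j,v_j)$ be feasible in* (11) *with cost $\alpha_{\varepsilon_j}+o(1)$. Then a subsequence of $(\theta_j,z_j)$ converges weakly to a solution for $\varepsilon=0$. The convergence is strong if $\beta>0$.*

**Proof.** Solutions to $P_\varepsilon(\theta^*,y)$ have $z$-component converging strongly to $z^*$, so $\limsup\alpha_\varepsilon\le\alpha_0$. By Lemma 2.2, a weak cluster point of $(\theta_j,z_j)$ is feasible for $\varepsilon=0$. Along the corresponding subsequence the term $J$ converges, and the norm term is lower semicontinuous. Hence the cluster point is optimal and the costs tend to $\alpha_0$. If $\beta>0$, it follows that $\|u_j-u_d\|\to\|u-u_d\|$, which gives strong convergence. □

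**Remark 4.4.** In the setting of Remark 2.4 (i), a trajectory determines its control. Hypothesis (H'') of [4] asks that every optimal trajectory be a limit of regularized ones. By Theorem 4.1, it forces $S$ to be constant on the solution set. Now $S$ vanishes exactly at the bang-bang solutions. So if some solution is not bang-bang, no bang-bang solution is such a limit, whatever the auxiliary fields satisfying (H3).

The bilevel values may then fail to converge to $\alpha_0$. Take $\dot x_1=u$, $\dot x_2=\varepsilon v$, $x(0)=0$, $\phi=x_2(T)$, $J=-x_1(t_1)$ and $\beta=0$. Then $\alpha_0=-t_1$, whereas $\alpha_\varepsilon=0$ for every $\varepsilon>0$. □

### 4.1. An exceptional target

Let $T=1$ and consider

$$\dot x_1=u,\quad\dot x_2=x_1+\varepsilon v_1,\quad\dot x_3=x_2^2+\varepsilon v_2,\quad\dot x_4=x_1^2+\varepsilon v_3,$$

with zero initial condition and $u^2+|v|^2\le1$. We minimize $\max(Q_1,Q_2)$, where

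$$Q_1:=4x_3(1),\qquad Q_2:=x_3(1)-100\,x_4(1)^2 .$$

To write this as (3), add two constant states $x_5,x_6$, free in $[0,R]$ with $R$ large. Then take $\phi:=Q_1+x_5$, $\psi:=Q_1+x_5-Q_2-x_6$ and $y:=0$.

**Proposition 4.5.** *For $\varepsilon=0$, this problem has a unique solution, with $u=0$. All its multipliers are normal, the target is calm, and* (H2) *holds. Nevertheless, any optimal controls $u_\varepsilon$ satisfy $\liminf_{\varepsilon\downarrow0}\|u_\varepsilon\|\ge1/20$.*

**Proof.** For $\varepsilon=0$ we have $\phi=4\|x_2\|^2+x_5\geq0$, whatever the target. This gives uniqueness and calmness. At the solution,

$$\lambda L_z(\delta a,\delta u)=(\lambda_0+\lambda_1)\delta a_5-\lambda_1\delta a_6.$$

The multipliers are thus given by $-\lambda_0\le\lambda_1\le0$, $\lambda_0>0$. Each has $p_3\equiv-(4\lambda_0+3\lambda_1)\ne0$, so (H2) holds.

For $\varepsilon>0$, test with $u=\frac35\cos\omega t$ and $v=(0,-\frac45,0)$, where $\omega^4=9/(5\varepsilon)$. Then

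$$x_3(1)=\tfrac3{10}\varepsilon-\tfrac45\varepsilon+o(\varepsilon),\qquad x_4(1)^2=\tfrac9{500}\varepsilon+o(\varepsilon).$$

Hence $V_\varepsilon\le-2\varepsilon+o(\varepsilon)$.

Now consider an optimal solution for small $\varepsilon$. From $\|x_2\|^2-\varepsilon\le x_3(1)\le0$ we get $\|x_2\|\le\sqrt\varepsilon$ and $x_3(1)\ge-\varepsilon$. Then $Q_2\le V_\varepsilon$ gives $100\,x_4(1)^2\ge\varepsilon+o(\varepsilon)$. Consequently, $\|x_1\|^2\ge(\frac1{10}+o(1))\sqrt\varepsilon$.

Let $\chi(t):=\int_0^tx_1$, extended by zero for $t<0$, so that $\|\chi\|\le\sqrt\varepsilon+\varepsilon$. On a half-line, one has $\|\chi'\|^2\le2\|\chi\|\|\chi''\|$ [11, Theorem 259]. Since $\chi'=x_1$ and $\chi''=u_\varepsilon$ on $[0,1]$, the claim follows. □

Thus uniqueness of the multiplier cannot be dropped from (A), and regularity cannot be weakened to calmness in (B).

## 5. Localization of oscillations in the mono-input case

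In this section we assume (H3). We also suppose that $f,g,G$ are $C^\infty$ in $x$, with derivatives up to order two continuous in $(\theta,x)$. We use the convention $[f,g]:=Dg\,f-Df\,g$.

A solution to (2) is a *boundary trajectory* if $x(T)$ lies on the boundary of the set reachable from $x(0)$ at time $T$. Optimal trajectories with $k=0$ and $D_2\phi\ne0$ are of this kind. So are time-optimal trajectories, restricted to any shorter interval.

Let $x_j$ be boundary trajectories for parameters $\theta_j\to\theta$ and $\varepsilon_j\downarrow0$. The PMP gives costates $p_j$ of the regularized system, with $|p_j(T)|=1$, such that

$$(u_j,v_j)=\frac{(h_j,\varepsilon_j(p_jG)^\top)}{\rho_j},\quad h_j:=p_jg,\quad w_j:=|p_jG|,\quad\rho_j:=\sqrt{h_j^2+\varepsilon_j^2w_j^2}. \tag{12}$$

Suppose, as we may after extraction, that $x_j(0)$ and $p_j(T)$ converge and that $u_j\rightharpoonup u$. As in Lemma 2.1, $(x_j,p_j)$ converges uniformly to a pair $(x,p)$. Along it, set

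$$h:=pg,\qquad w:=|pG|,\qquad E:=p[f,[f,g]],\qquad B:=p[g,[f,g]].$$

The strict generalized Legendre–Clebsch condition is $B>0$ (see [6]).

**Theorem 5.1.** *In this situation, $u_j\to u$ almost everywhere on $\{h\ne0\}\cup\{B>0\}$, and strongly in $L^2$ on $\{h\ne0\}\cup\{B\ne0\}$.*

**Proof.** By (H3), $h^2+w^2>0$ on $[0,T]$. Hence $\varepsilon_j\le C\rho_j$, where $C$ denotes constants independent of $j$. If $h(t)\ne0$, then $u_j(t)\to\operatorname{sign}h(t)$ by (12). A pointwise limit agrees a.e. with the weak limit, so it remains to study the set $\{h=0\}$.

*Step 1: the set $\{h=0,\ B>0\}$.* All but countably many points $t_0$ of this set are limits of zeros of $h$ from both sides. Fix such a point, and let $\bar u$ be the projection of $-E(t_0)/B(t_0)$ onto $[-1,1]$. We show that $u_j(t_0)\to\bar u$.

With $b_j:=p_j[f,g]$, and $E_j,B_j$ defined along $(x_j,p_j)$, we have

$$|\dot h_j-b_j|\le C\varepsilon_j,\qquad|\dot b_j-E_j-u_jB_j|\le C\varepsilon_j.$$

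Near $t_0$, (12) reads $h_j=\varepsilon_jw_j\vartheta(u_j)$, where $\vartheta(s):=s/\sqrt{1-s^2}$. Suppose that $\bar u<c_1<c_2\le u_j(t_0)$ along a subsequence, with $c_2<1$. Choose $\kappa\in\mathbb R$ and $\gamma>0$ such that

$$w(t_0)\vartheta(c_1)<\kappa<\kappa+\gamma<w(t_0)\vartheta(c_2),\qquad\gamma<E(t_0)+c_1B(t_0).$$

Take $\ell>0$ small, with $C\ell<\gamma$. For large $j$ we have $h_j(t_0)\ge(\kappa+\gamma)\varepsilon_j$. Moreover, on $[t_0-\ell,t_0+\ell]$,

$$h_j\ge\kappa\varepsilon_j\ \Longrightarrow\ u_j\ge c_1\ \Longrightarrow\ \dot b_j\ge\gamma .$$

Move to the right of $t_0$ if $b_j(t_0)\ge0$, and to the left otherwise. After extraction, the side does not depend on $j$. As long as $h_j\ge\kappa\varepsilon_j$, two integrations give

$$h_j(t)\ge(\kappa+\gamma-C\ell)\varepsilon_j+\tfrac\gamma2(t-t_0)^2 .$$

The right-hand side exceeds $\kappa\varepsilon_j$, so the estimate persists up to distance $\ell$. In the limit, $h(t)\ge\frac\gamma2(t-t_0)^2$ on one side of $t_0$, a contradiction. Thus $\limsup u_j(t_0)\le\bar u$. Replacing $(g,u)$ by $(-g,-u)$ gives the lower bound.

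*Step 2: a second-order inequality.* Let $N_j$ be the space of bounded functions $\eta=(\eta_1,\eta')$ that are pointwise orthogonal to the unit vector $\mathbf u_j:=(u_j,v_j)$. For $(\eta,s)\in N_j\times\mathbb R$, let $\mathcal E_j(\eta,s)$ be the endpoint reached from $x_j(0)$ with the admissible control

$$(\mathbf u_j+\eta)/\sqrt{1+|\eta|^2+s^2}.$$

A solution $q$ of the adjoint equation annihilates the range of $D\mathcal E_j(0)$ at time $T$ if and only if $q(g,\varepsilon_jG)$ is parallel to $\mathbf u_j^\top$ a.e. By (H3) and (12), this means that $q$ is a multiple of $p_j$. The range is therefore the hyperplane $\ker p_j(T)$. Furthermore,

$$p_j(T)D^2\mathcal E_j(0)(\eta,s)^2=\mathcal Q_j(\eta)-\int_0^T\rho_j(|\eta|^2+s^2)\,dt,$$

where $\mathcal Q_j$ is the second derivative of $p_j(T)x(T)$ with respect to the control.

A smooth map is locally open at a corank one critical point if this form takes both signs on the kernel of the differential [1, Chapter 20]. Here the form is negative at $(0,1)$, which lies in the kernel, and $x_j$ is a boundary trajectory. Hence $\mathcal Q_j(\eta)\le\int\rho_j|\eta|^2$ on a subspace $N'_j$ of $N_j$ of codimension $n-1$.

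To compute $\mathcal Q_j$, let $\mathcal A_j$ be the Jacobian in $x$ of the dynamics, and $H_j$ the Hessian in $x$ of the Hamiltonian at fixed control. Define

$$\dot X_j=\mathcal A_jX_j,\quad X_j(0)=I_n,\qquad\dot P_j=-\mathcal A_j^\top P_j-P_j\mathcal A_j-H_j,\quad P_j(T)=0.$$

Let $g^i$ denote the columns of $(g,\varepsilon_jG)$, and let $\delta x(t)=X_j(t)\int_0^tX_j^{-1}\sum_i\eta_ig^i$. Integrating the derivative of $\delta x^\top P_j\delta x$ gives

$$\mathcal Q_j(\eta)=\int\Big(\delta x^\top H_j\delta x+2\sum_i\eta_i\,p_jDg^i\delta x\Big)=2\int\sum_i\eta_i\big(p_jDg^i+(g^i)^\top P_j\big)\delta x .$$

Put $\Lambda_j:=(p_jDg+g^\top P_j)X_j$ and $Y_j:=X_j^{-1}g$. Let $\mathcal K_j$ be the symmetric kernel equal to $\Lambda_j(t)Y_j(s)$ for $s\le t$. The terms of $\mathcal Q_j$ that involve $\eta'$ are bounded by $C\varepsilon_j\|\eta\|^2$. Since $\varepsilon_j\le C\rho_j$, we obtain

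$$\iint\mathcal K_j(t,s)\eta_1(t)\eta_1(s)\,ds\,dt\le C\int\rho_j|\eta|^2dt\qquad\text{for }\eta\in N'_j. \tag{13}$$

As in Lemma 2.1, $X_j,P_j,\Lambda_j,Y_j,\mathcal K_j$ converge uniformly to the corresponding objects along $(x,p,u)$. When we differentiate $Y$ and $\Lambda$, the terms containing $u$ cancel:

$$\dot Y=X^{-1}[f,g],\qquad\dot\Lambda=\big(pD[f,g]+[f,g]^\top P\big)X.$$

Thus $\Lambda$ and $Y$ are $C^1$, and $\dot\Lambda Y-\Lambda\dot Y=B$ because $P$ is symmetric.

*Step 3: the set $\{h=0,\ B<0\}$.* Put $m_j:=(1-u_j^2)/\rho_j$. Starting from any subsequence, extract a further one such that $\int_Im_j$ converges in $[0,\infty]$ for every $I$ in a countable base of relatively open intervals of $[0,T]$. Let $\Sigma$ be the set of times $t$ such that the limit is infinite whenever $I\ni t$.

For $\tau\in\Sigma$, a diagonal argument gives intervals $I_j$ shrinking to $\tau$ with $\int_{I_j}m_j\to\infty$. Define

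$$\eta_j^\tau:=\frac{\mathbf 1_{I_j}}{\rho_j\int_{I_j}m_j}\,(1-u_j^2,\,-u_jv_j)\in N_j.$$

Its first component is a probability density tending to the Dirac mass at $\tau$. Moreover, $\int\rho_j|\eta^\tau_j|^2=1/\int_{I_j}m_j\to0$.

Suppose that $\Sigma$ accumulates at some $t_0$ with $B(t_0)<0$. Choose $s_1<\tau_1<\dots<s_n<\tau_n$ in $\Sigma$, close to $t_0$, and put $\ell_i:=\tau_i-s_i$. Let $\Omega$ be the matrix of the form with kernel $\mathcal K$ on the $n$ differences of the Dirac masses at $s_i$ and $\tau_i$. As the points approach $t_0$, we have, for $l<i$,

$$\begin{aligned}\Omega_{ii}&=\Lambda(\tau_i)(Y(\tau_i)-Y(s_i))-(\Lambda(\tau_i)-\Lambda(s_i))Y(s_i)=-\ell_i(B(t_0)+o(1)),\\ \Omega_{il}&=(\Lambda(\tau_i)-\Lambda(s_i))(Y(\tau_l)-Y(s_l))=O(\ell_i\ell_l).\end{aligned}$$

We may therefore fix the points so that $\Omega$ is positive definite. On the other hand, $N_j'$ has codimension $n-1$, so it contains $\sum_ic_{j,i}(\eta_j^{s_i}-\eta_j^{\tau_i})$ for some unit vector $c_j\in\mathbb R^n$. Passing to the limit in (13) gives $c^\top\Omega c\le0$ for a unit vector $c$, a contradiction.

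Hence $\Sigma\cap\{B<0\}$ is countable. A zero of $h$ outside $\Sigma$ has a neighborhood $I$ on which $\int_Im_j$ is bounded and $w_j$ stays away from zero. Differentiating (12) there gives

$$\dot u_j=m_j\big(\dot h_j-h_j\dot w_j/w_j\big).$$

So $u_j$ has uniformly bounded variation on $I$, and it converges strongly on $I$. Countably many such intervals cover $\{h=0,\ B<0\}$ up to a countable set. Since the initial subsequence was arbitrary, the proof is complete. □

**Remark 5.2.** Theorem 5.1 requires no normality and no uniqueness. It applies along the parameters $\theta_\varepsilon\to\theta^*$ of the bilevel scheme in [4], when $\nabla\phi\neq0$ at the limit endpoint. For smooth data, almost everywhere convergence therefore does hold on singular arcs with $B>0$, contrary to what [4, Remark 4.6] suggests. In Section 4.1, every multiplier has $h\equiv B\equiv0$. □

## 6. Concluding remarks

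Under the hypotheses of Theorem 4.1, the auxiliary controls act at order $\varepsilon$ as a strictly concave reward for staying away from the extreme points of $U$. This one mechanism gives both the strong convergence on singular arcs and the selection among solutions. It also shows that the regularization is biased towards singular solutions, which matters in a bilevel problem when the follower has several responses.

Three points are left open. We give no rate of convergence for the controls. The results of Section 4 concern global minimizers, whereas shooting only produces extremals. Finally, we do not know whether, for smooth or analytic data, the almost everywhere statement remains true without calmness.
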